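# Local Enough to Distribute and Exact Enough to Forget: a Sharp Threshold for Perfect Privacy of Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who opts out of a data release can still be exposed by the correlated records of others. Known redaction mechanisms either remove this leakage by processing the records jointly or in sequence, or act locally and leak. We show that locality and perfect privacy are compatible if the user who opts out sends one random redaction request that depends only on her own record. For Markov chains and weakly coupled Markov random fields, each opt-out then costs a constant number of redactions. For networks with repulsive interactions of density $\kappa$, we prove a sharp threshold at $e\kappa=1$, the boundary in the Lovász local lemma. Below it, the cost per opt-out is constant. Above it, one opt-out can require $\Omega(n/\log n)$ redactions among $n$ records, although a centralized mechanism needs at most two.

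## I. Introduction

We study the release of $n$ correlated records, each held by a different user, after some users have opted out. Every record is either published unchanged or redacted. Our question is: *can the users remove every trace of a private record, at a small cost, without looking at each other's data or decisions?*

The existing theory suggests that they cannot. Maßny, Bitar, Ye and El Rouayheb [1] showed that a local mechanism leaks at least the pointwise-influence of any realization that it may release. In a typical Markov chain, every record has nonzero influence, so zero leakage forces zero utility.

We show that this changes when the opt-out message is itself randomized. The private user draws a *request*, which tells each user which values to withhold. She does so without seeing any other record. All users then act in parallel.

The main idea is to cancel the pointwise-influence. A set of released values shifts the analyst's odds on the secret by a likelihood ratio. The fact that the request allowed these values shifts the odds by a second ratio. We design the request so that the two ratios multiply to one for all sets of values at once.

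Whether this can be done cheaply is governed by an $\ell_1$-norm of the pointwise-influence. On networks, this norm can be huge even though correlations decay quickly. The result is a phase transition in a regime where centralized redaction remains cheap.

### A. Related Work

Privacy under correlation is commonly formalized as Pufferfish or inferential privacy [5], [6]. The Markov quilt mechanism [7] calibrates noise to the max-influence. Users with individual privacy choices in a network were studied in [8], also using perturbation.

Redaction with perfect privacy was studied by Ye, Cho and El Rouayheb [3]. Their mechanism is sequential: each decision uses the current record, the secret, and all earlier outputs. Ye, Liu, Parag and El Rouayheb [4] showed that it hides the initial state of a Markov chain with a constant number of redactions. They name arbitrary private sets and richer correlation models as the more general goal.

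Local redaction was introduced in [1], together with the pointwise-influence and the Three-Region (3R) mechanisms. The optimal tradeoff for binary Markov chains was later found in [2]. Both works accept positive leakage in exchange for locality.

Our tools come from probability and statistical physics. Poisson unions of random sets are classical [9], and the signed intensities obtained by Möbius inversion are studied in [10]. We use the cluster expansion of Kotecký and Preiss [11] in the form given by Ueltschi [12]. The constant $1/e$ is the classical convergence bound for repulsive gases, and its connection to the local lemma is due to Shearer [13] and Scott and Sokal [14]. To our knowledge, turning such an expansion into a privacy mechanism is new, as is the matching converse.

### B. Contributions

We extend the local model of [1] by a single request from the private users, and obtain the following results:

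- we determine the exact density up to which perfect privacy has bounded cost on all repulsive networks, with an almost linear lower bound beyond it;
- we hide any $k$ records perfectly with $O(k)$ redactions, for stationary ergodic Markov chains and weakly coupled Markov random fields over any finite alphabet;
- we characterize, within a factor of four, how often a request must involve a given group of users;
- we show that for arbitrary binary records, requests achieve half of the centralized utility, and that this fraction is optimal.

## II. Problem Setting

*Notation.* Let $[n]=\{1,\dots,n\}$. Vectors are bold and logarithms are natural. The alphabet $\mathcal X$ has size $q$, and $\mathcal Y=\mathcal X\cup\{\perp\}$. For $\mathbf y,\mathbf z\in\mathcal Y^n$, we write $\mathbf z\succeq\mathbf y$ if $z_t=y_t$ whenever $y_t\neq\perp$. We say that $\mathbf y$ is *supported on* $T$ if $y_t=\perp$ for all $t\notin T$.

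*Problem setting.* User $t$ holds $X_t\in\mathcal X$, and the law of $\mathbf X=(X_1,\dots,X_n)$ is public. A set $\mathcal P$ of $k$ users opts out. The *secret* is $S=\mathbf X_{\mathcal P}$, and $s$ always ranges over its support. A redaction mechanism gives the analyst a vector $\mathbf Y$ with $Y_t\in\{X_t,\perp\}$. If it is subject to no other restriction, we call it *centralized*.

**Definition 1 (Request mechanism).** A *request* is a set $F\subseteq[n]\times\mathcal X$. A *request mechanism* draws $F$ conditionally independently of $\mathbf X$ given $S$. User $t$ outputs $\perp$ if $(t,X_t)\in F$, and $X_t$ otherwise. The analyst observes $\mathbf Y$ but not $F$.

The request can be drawn by a party that knows only the private records. The definition covers every mechanism in which $Y_t$ is a function of $X_t$, $S$, and arbitrary shared randomness. The mechanisms of [1], [2] are the special case where $F$ is independent of $S$ and has independent parts for different users. We say that $F$ *touches* $T$ if it intersects $T\times\mathcal X$.

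*Definitions.* We use the privacy and utility measures of [1].

**Definition 2 (Privacy and cost).** A mechanism is $\epsilon$-*private* if
$$\Pr(\mathbf Y=\mathbf y\mid S=s)\le e^{\epsilon}\Pr(\mathbf Y=\mathbf y\mid S=s')$$
for all $\mathbf y,s,s'$. It is *perfectly private* if $\epsilon=0$. Its *cost* is the expected number of redacted records, and its *utility* is $1-\mathrm{cost}/n$.

For $\mathbf y\in\mathcal Y^n$, define
$$P_s(\mathbf y)=\Pr(\mathbf X\succeq\mathbf y\mid S=s),\qquad \chi_F(\mathbf y)=\prod_{t}\mathbb 1\big((t,y_t)\notin F\big).$$
Thus $\chi_F(\mathbf y)=1$ if and only if $F$ allows every value in $\mathbf y$, and $\chi_{F\cup F'}=\chi_F\chi_{F'}$. The *pass probability* of a request mechanism is $r_s(\mathbf y)=\mathbb E[\chi_F(\mathbf y)\mid S=s]$.

**Definition 3 (Influence norm).** For a binary secret, the *signed pointwise-influence* is $\iota(\mathbf y)=\log\big(P_1(\mathbf y)/P_0(\mathbf y)\big)$. For a real function $\phi$ of the vectors supported on $T$, let
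$$\|\phi\|_T=\min\Big\{\sum_{F\neq\emptyset}|w_F| \;:\; \phi=\sum_{F\subseteq T\times\mathcal X}w_F\chi_F\Big\}.$$

A representation always exists, since $\mathbb 1(y_t=x)=1-\chi_{\{(t,x)\}}(\mathbf y)$ and the functions $\chi_F$ are closed under products. The pointwise-influence of [1] is $|\iota|$. As $\iota(\perp,\dots,\perp)=0$, the max-influence on $T$ is at most $\|\iota\|_T$.

**Definition 4 (Repulsive network).** Let $\lambda_v>0$ and $\theta_{uv}=\theta_{vu}\in[0,1]$, with $\theta_{vv}=1$. A *repulsive network* is the law on $\{0,1\}^n$ given by
$$\Pr(\mathbf X=\mathbf x)\propto\prod_{v:\,x_v=1}\lambda_v\prod_{u<v:\;x_u=x_v=1}(1-\theta_{uv}).$$
Its *density* is $\max_v\sum_u\theta_{uv}\lambda_u$.

The basic example is the *hard-core model* on a graph, where $\lambda_v=\lambda$ and adjacent records cannot both equal $1$. If the maximum degree is $\Delta$, its density is $\lambda(\Delta+1)$.

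## III. Main Results

Our main result locates the point at which local perfect privacy stops being affordable. Part (i) is proved in Section IV and part (ii) in Appendix B.

**Theorem 1 (Sharp threshold).** *Let $\kappa>0$.*

*(i) Suppose $e\kappa<1$. For every repulsive network of density at most $\kappa$ and every set of $k$ private records, there is a perfectly private request mechanism with*
$$\mathrm{cost}\le\frac{1+\kappa}{1-e\kappa}\,k .$$

*(ii) Suppose $e\kappa>1$. There are constants $c,C>0$ and hard-core models of density at most $\kappa$, on bounded-degree trees with arbitrarily large $n$ and one private record, for which every $\epsilon$-private request mechanism with $\epsilon\le n^{-C}$ has*
$$\mathrm{cost}\ge c\,\frac{n}{\log n}.$$
*For the same models, a centralized mechanism is perfectly private at cost at most $2$.*

For the hard-core model, the condition in (i) is $e\lambda(\Delta+1)<1$, the condition of the symmetric Lovász local lemma. The bound depends on neither $n$ nor the degrees.

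The same construction applies to other correlation models. The proof is in Appendix C.

**Theorem 2 (General alphabets).** *Let $\mathcal P$ be any set of $k$ records.*

*(i) If $\mathbf X$ is a stationary, irreducible and aperiodic Markov chain, there is a perfectly private request mechanism of cost at most $Ck$, where $C$ depends only on the transition matrix.*

*(ii) Suppose that*
$$\Pr(\mathbf X=\mathbf x)\propto\prod_v\pi_v(x_v)\prod_{\{u,v\}}\big(1+f_{uv}(x_u,x_v)\big),$$
*where the $\pi_v$ are probability vectors and $\sum_{v\ne u}\|f_{uv}\|_\infty\le 1/(700q^2)$ for all $u$. Then there is a perfectly private request mechanism of cost at most $2k$.*

Part (ii) includes weakly coupled Ising models on any graph, with arbitrary external fields and interactions of either sign.

The next theorem explains these results without assuming a graphical structure. It is proved in Appendix A.

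**Theorem 3 (Who must take part).** *Let $S$ be binary, let $T\subseteq[n]\setminus\mathcal P$, and suppose that $\mathbf X_T$ has full support under both secrets. Let $\delta(T)$ be the minimum of $\max_s\Pr(F\text{ touches }T\mid S=s)$ over all perfectly private request mechanisms. Then*
$$\tfrac14\min\{1,\|\iota\|_T\}\le\delta(T)\le\min\{1,\|\iota\|_T\}.$$

Finally, we determine the worst-case loss in utility due to locality. The proof is in Appendix D.

**Theorem 4 (Arbitrary correlation).** *For every law of binary records with one private record, some perfectly private request mechanism has at least half the utility of the best perfectly private centralized mechanism. The constant $1/2$ cannot be increased.*

**Example 1 (Motivating example).** Take the two-record chain from [1], with $S=X_1$ and
$$\Pr(X_2=0\mid X_1=0)=\tfrac34,\qquad\Pr(X_2=0\mid X_1=1)=\tfrac12.$$
The mechanism given there has utility $7/24$ at $\epsilon=0.5$. Now let user 1 redact her own record and send a request. If $X_1=0$, she requests $(2,0)$ with probability $1/3$. If $X_1=1$, she requests $(2,1)$ with probability $1/2$. In both cases, $Y_2$ equals $0,1,\perp$ with probabilities $\frac12,\frac14,\frac14$. The utility is $3/8$ at $\epsilon=0$.

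## IV. Cancellation Mechanisms

A cancellation mechanism is built from three ingredients:

- a random *base request* $F^0$, whose law may depend on $s$, with pass probability $r^0_s$;
- countably many random requests $G_j$, called *patterns*, whose laws do not depend on $s$, with $h_j(\mathbf y)=\mathbb E\chi_{G_j}(\mathbf y)$;
- real weights $w_j(s)$ with $\sum_j|w_j(s)|<\infty$.

We require that, for some constants $c_s>0$, some function $g$, and all $s$ and $\mathbf y$,
$$P_s(\mathbf y)\,r_s^0(\mathbf y)=c_s\,g(\mathbf y)\exp\Big(\sum_jw_j(s)h_j(\mathbf y)\Big).\tag{1}$$

Let $\bar w_j=\max_s w_j(s)$. Given $S=s$, the mechanism proceeds as follows, with all draws independent.

1. Draw $F^0$.
2. For each $j$, draw a Poisson variable $N_j$ with mean $\bar w_j-w_j(s)$, and then $N_j$ copies of $G_j$.
3. Issue the union of all these requests.

### A. Privacy and utility

We first reduce privacy to a condition on pass probabilities. This condition also accounts for the information carried by the positions of the redactions.

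**Lemma 1.** *A request mechanism is perfectly private if and only if $P_s(\mathbf y)r_s(\mathbf y)$ is independent of $s$ for every $\mathbf y$. If it is $\epsilon$-private, then $P_sr_s\le e^\epsilon P_{s'}r_{s'}$ for all $s,s'$.*

*Proof.* We have $\mathbf Y\succeq\mathbf y$ exactly when $\mathbf X\succeq\mathbf y$ and $\chi_F(\mathbf y)=1$. By conditional independence,
$$\Pr(\mathbf Y\succeq\mathbf y\mid S=s)=P_s(\mathbf y)r_s(\mathbf y).$$
This gives both necessary conditions. Conversely, these probabilities determine $\Pr(\mathbf Y=\mathbf y\mid S=s)$, by induction on the number of symbols $\perp$ in $\mathbf y$. ∎

**Remark 1.** The dependence of the request on the secret is essential. If $r_s$ does not depend on $s$, Lemma 1 permits only values of zero influence to be released. For the binary chains of [1], nothing can then be released unless the records are independent, even with a shared key.

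For a random request $G$, let $\mathsf c(G)$ be the expected number of records that it redacts given $S=s$, maximized over $s$. Let $\operatorname{osc}(w_j)=\bar w_j-\min_sw_j(s)$.

**Lemma 2.** *If (1) holds, the cancellation mechanism is perfectly private, and*
$$\mathrm{cost}\le\mathsf c(F^0)+\sum_j\operatorname{osc}(w_j)\,\mathsf c(G_j).$$

*Proof.* Pass probabilities multiply under independent unions. The copies of $G_j$ contribute the factor
$$\mathbb E\big[h_j^{N_j}\big]=\exp\big((\bar w_j-w_j(s))(h_j-1)\big).$$
Together with (1), this gives $P_sr_s=c'_s\,g\exp\big(\sum_j\bar w_jh_j\big)$ for some constants $c_s'$. The left side equals $1$ at $\mathbf y=(\perp,\dots,\perp)$, so $c'_s$ does not depend on $s$. Lemma 1 gives perfect privacy. The cost bound follows from the union bound and $\mathbb E N_j\le\operatorname{osc}(w_j)$. ∎

### B. Mechanism design

To obtain (1), we expand the logarithm of a partition function. Let $\mathcal G$ be a finite set, and let $\zeta:\mathcal G^2\to[-1,0]$ be symmetric with $\zeta(\gamma,\gamma)=-1$. Define
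$$\Xi(\mathbf z)=\sum_{A\subseteq\mathcal G}\ \prod_{\gamma\in A}z_\gamma\prod_{\{\gamma,\gamma'\}\subseteq A}\big(1+\zeta(\gamma,\gamma')\big),$$
where the last product is over pairs of distinct elements. For a sequence $\Gamma=(\gamma_1,\dots,\gamma_m)$ with $m\ge1$, let
$$\varphi(\Gamma)=\frac1{m!}\sum_{K}\prod_{\{i,j\}\in K}\zeta(\gamma_i,\gamma_j),$$
where $K$ ranges over the connected graphs on $[m]$. The function $\varphi$ is symmetric in its arguments.

**Lemma 3 (Cluster expansion, [12, Theorem 1]).** *Suppose that $\bar z_\gamma\ge0$ and $a(\gamma)\ge0$ satisfy $\sum_{\gamma'}|\zeta(\gamma,\gamma')|\,\bar z_{\gamma'}e^{a(\gamma')}\le a(\gamma)$ for all $\gamma$. Then, for every $\gamma_1$,*
$$\sum_{m\ge1}m\sum_{\gamma_2,\dots,\gamma_m}|\varphi(\gamma_1,\dots,\gamma_m)|\prod_{i=2}^m\bar z_{\gamma_i}\le e^{a(\gamma_1)}.\tag{2}$$
*Whenever $|z_\gamma|\le\bar z_\gamma$ for all $\gamma$, we have $\Xi(\mathbf z)=\exp\big(\sum_\Gamma\varphi(\Gamma)\prod_iz_{\gamma_i}\big)$, and the series converges absolutely.*

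*Proof of Theorem 1(i).* Let $\mathcal V=[n]\setminus\mathcal P$. For $v\in\mathcal V$, put
$$b_v(s)=\prod_{p\in\mathcal P:\,s_p=1}(1-\theta_{pv}),\qquad b_v^*=\prod_{p\in\mathcal P}(1-\theta_{pv}).$$
Let $G_v$ be the random request that contains $(v,0)$ and $(v,1)$, and contains each $(u,1)$ with $u\in\mathcal V\setminus\{v\}$ independently with probability $\theta_{uv}$. For $\mathbf y$ supported on $\mathcal V$, its pass probability is
$$h_v(\mathbf y)=\mathbb 1(y_v=\perp)\prod_{u:\,y_u=1}(1-\theta_{uv}).$$
Given all other records, $X_u=1$ has probability at most $\lambda_u$. Hence $\mathsf c(G_v)\le1+\kappa$.

Take $\mathcal G=\mathcal V$ and $\zeta=-\theta$. Summing the weights of all configurations that agree with $s$ and $\mathbf y$ gives
$$P_s(\mathbf y)=c_s\,g_0(\mathbf y)\,\Xi(\mathbf z)\prod_{u:\,y_u=1}b_u(s),\qquad z_v=\lambda_v\,b_v(s)\,h_v(\mathbf y).\tag{3}$$
Here $g_0(\mathbf y)$ is the weight of the configuration whose ones are the ones of $\mathbf y$.

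*Base request.* Let $F^0$ redact all private records. In addition, let it contain each $(u,1)$, $u\in\mathcal V$, independently with probability $1-\prod_{p:\,s_p=0}(1-\theta_{pu})$. Multiplying (3) by $r_s^0$ replaces each $b_u(s)$ in the last product by $b_u^*$, which does not depend on $s$. If $\mathbf y$ is not supported on $\mathcal V$, then $r^0_s(\mathbf y)=0$ and we set $g(\mathbf y)=0$. The cost of the base request is
$$\mathsf c(F^0)\le k+\sum_{p\in\mathcal P}\sum_{u\in\mathcal V}\theta_{pu}\lambda_u\le(1+\kappa)k.$$

*Patterns.* Lemma 3 applies with $a\equiv1$ and $\bar z_v=\lambda_v/(e\kappa)\ge\lambda_v$. For $\Gamma=(v_1,\dots,v_m)$, let $G_\Gamma$ be the union of independent copies of $G_{v_1},\dots,G_{v_m}$. Its pass probability is $\prod_ih_{v_i}$. Therefore (1) holds with
$$w_\Gamma(s)=\varphi(\Gamma)\prod_{i=1}^m\lambda_{v_i}b_{v_i}(s).$$

*Cost.* We have $\mathsf c(G_\Gamma)\le m(1+\kappa)$. The product $\prod_ib_{v_i}(s)$ lies between $1-\sum_i\sum_p\theta_{pv_i}$ and $1$, so
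$$\operatorname{osc}(w_\Gamma)\le|\varphi(\Gamma)|\Big(\prod_i\lambda_{v_i}\Big)\sum_{i}\sum_{p\in\mathcal P}\theta_{pv_i}.$$
Define
$$A_m(v)=m\sum_{v_2,\dots,v_m}|\varphi(v,v_2,\dots,v_m)|\prod_{i\ge2}\lambda_{v_i}.$$
By (2), $\sum_mA_m(v)(e\kappa)^{1-m}\le e$. Since $mx^{m-1}\le1/(1-x)$ for $0\le x<1$, it follows that $\sum_mmA_m(v)\le e/(1-e\kappa)$. By the symmetry of $\varphi$,
$$\sum_\Gamma\operatorname{osc}(w_\Gamma)\,\mathsf c(G_\Gamma)\le(1+\kappa)\sum_{p\in\mathcal P}\sum_{v\in\mathcal V}\theta_{pv}\lambda_v\sum_mmA_m(v)\le(1+\kappa)k\,\frac{e\kappa}{1-e\kappa}.$$
Adding $\mathsf c(F^0)$ and applying Lemma 2 proves the claim. ∎

For the hard-core model, each pattern has the 3R shape of [1]. The users in the cluster $\Gamma$ always redact, their neighbors redact only the value $1$, and everyone else releases. Perfect privacy is obtained by superposing such patterns at rates that depend on the secret.

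## V. Discussion and Conclusion

One random request lets local mechanisms reach perfect privacy at a cost proportional to the number of private users. In the setting of [1], a group of records can be left alone when its max-influence is small. For perfect privacy, Theorem 3 shows that the influence norm plays this role. Theorem 1(ii) shows how different the two criteria are: distant groups with very little influence may each have to take part with constant probability. Since trees are bipartite, exchanging $0$ and $1$ on every other level gives the same lower bound for positively correlated neighbors.

A request carries information about the secret. If the other users are not trusted, the standard masking technique of private simultaneous messages [15] avoids sending it to them. Identify $\mathcal X$ with $\mathbb Z_q$ and $\mathcal Y$ with $\mathbb Z_{q+1}$. The requesting party and user $t$ share a uniform shift $\sigma\in\mathbb Z_q$ and independent uniform pads $K_x\in\mathbb Z_{q+1}$, $x\in\mathbb Z_q$. User $t$ sends the analyst $X_t+\sigma$ and $K_{X_t+\sigma}$. For each $x$, the requesting party sends $K_x$ plus the output that $F$ prescribes for the value $x-\sigma$. The analyst recovers $Y_t$ and learns nothing else.

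Several questions remain open. Theorem 1 concerns the worst network of a given density. It does not cover $e\kappa=1$, and we do not know whether the factor $\log n$ can be removed. The constant in Theorem 2(ii) is not optimized, and the exact threshold for Ising models is unknown. We have also not studied the time needed to sample the request.

## Appendix

### A. Proof of Theorem 3

**Lemma 4.** *If $\delta=\Pr(F\text{ touches }T\mid S=s)\le1/4$, then $r_s$ is positive on the vectors supported on $T$, and $\|\log r_s\|_T\le2\delta$.*

*Proof.* On these vectors, $r_s=(1-\delta)(1+\rho h)$, where $\rho=\delta/(1-\delta)$ and $h$ is a convex combination of functions $\chi_F$ with $F\subseteq T\times\mathcal X$. Every power of $h$ is again such a convex combination. Expanding $\log(1+\rho h)$ gives
$$\|\log r_s\|_T\le\sum_{j\ge1}\frac{\rho^j}{j}\le\frac{\delta}{1-2\delta}\le2\delta.\qquad∎$$

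For the lower bound in Theorem 3, we may assume $\delta(T)\le1/4$. For an optimal mechanism, Lemma 1 gives $\iota=\log r_0-\log r_1$. Lemma 4 then gives $\|\iota\|_T\le4\delta(T)$.

For the upper bound, take a representation $\iota=\sum_Fw_F\chi_F$ that attains the norm. Let the base request redact everything outside $T$. Use the nonempty sets $F$ as patterns, with $w_F(1)=w_F$ and $w_F(0)=0$. Then (1) holds with $g=P_0r_0^0$. Under either secret, the expected number of patterns drawn is at most $\|\iota\|_T$. This bounds the probability of touching $T$. ∎

### B. Proof of Theorem 1(ii)

We construct a tree with $\Omega(n/\log n)$ disjoint blocks, and show that each block must be touched with constant probability. Since the statement concerns density at most $\kappa$, we may assume $1/e<\kappa\le1/2$. All implicit constants depend only on $\kappa$.

For a function $\phi$ on the subsets of a finite set, define its Möbius transform by
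$$\widehat\phi(B)=\sum_{U\subseteq B}(-1)^{|B\setminus U|}\phi(U).$$

*Step 1: Möbius coefficients on trees.* Let $B$ be a rooted tree with root $v$, identified with its vertex set. For $U\subseteq B$, let $R_B(U)$ be the odds of $X_v=1$ in the hard-core model on the subgraph induced by $U$, with $R_B(U)=0$ if $v\notin U$. If $B_c$ denotes the subtree rooted at a child $c$ of $v$, then
$$R_B(U)=\lambda\,\mathbb 1(v\in U)\prod_c\big(1+R_{B_c}(U\cap B_c)\big)^{-1}.\tag{4}$$
In particular, $0\le R_B\le\lambda$. For $i\ge1$, put $m_B(i)=(-1)^{|B|-1}\widehat{R_B^{\,i}}(B)$.

**Lemma 5.** *Let $J\ge2$, let $16^J\lambda\le\eta\le1/4$, and put $\mu=(1-2\eta)\lambda$. If every vertex of $B$ has at most $J$ children, then*
$$(1-2\eta)\,m_B(1)\ge\mu^{|B|},\qquad|m_B(i)|\le\eta^{i-1}m_B(1)\quad(i\ge1).$$

*Proof.* Raise (4) to the power $i$ and use the binomial series, which converges since $\lambda<1$. The transform factorizes over the subtrees $B_c$ and annihilates constants. Hence
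$$m_B(i)=\lambda^i\prod_c\psi_c(i),\qquad\psi_c(i)=\sum_{j\ge1}(-1)^{j-1}\binom{i+j-1}{j}m_{B_c}(j).$$
We argue by induction. For a single vertex, $m_B(i)=\lambda^i$ and both claims hold. In general, the induction hypothesis gives
$$\psi_c(1)\ge\Big(1-\frac{\eta}{1-\eta}\Big)m_{B_c}(1)\ge(1-2\eta)\,m_{B_c}(1)\ge\mu^{|B_c|}.$$
Multiplying over $c$ proves the first claim. The same line shows $m_{B_c}(1)\le2\psi_c(1)$. Since $\binom{i+j-1}{j}\le2^{i+j-1}$,
$$|\psi_c(i)|\le2^i\sum_{j\ge1}(2\eta)^{j-1}m_{B_c}(1)\le2^{i+2}\psi_c(1).$$
For $i\ge2$, we have $i+2\le4(i-1)$, and so
$$|m_B(i)|\le\lambda^{i-1}2^{(i+2)J}m_B(1)\le(16^J\lambda)^{i-1}m_B(1).$$
This proves the second claim. ∎

For $\tau\in[0,1]$, expand $R_B/(1+\tau R_B)$ as a geometric series. Lemma 5 yields
$$(-1)^{|B|-1}\widehat{\Big(\frac{R_B}{1+\tau R_B}\Big)}(B)=\sum_{j\ge1}(-\tau)^{j-1}m_B(j)\ge(1-2\eta)\,m_B(1)\ge\mu^{|B|}.\tag{5}$$

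*Step 2: The network.* Let $E_J(x)=\sum_{j=0}^Jx^j/j!$. For $J\ge2$, we have $E_J(x)/x\ge3$ for positive $x$ outside $[1/3,6]$. On this interval, $E_J(x)/x$ converges uniformly to $e^x/x\ge e$ as $J\to\infty$. Because $e\kappa>1$, we can fix $J\ge2$ and $\eta\in(0,1/4]$ with
$$(1-2\eta)\,\kappa\,\inf_{x>0}\frac{E_J(x)}x>1.$$
Put $\lambda=\kappa/(d+2)$ and $\mu=(1-2\eta)\lambda$. As $d\to\infty$, the coefficients of
$$Q(x)=d\mu\sum_{j=0}^J\binom dj\Big(\frac xd\Big)^j$$
converge to the positive coefficients of $(1-2\eta)\kappa E_J$. Fix $d\ge J$ so large that $16^J\lambda\le\eta$ and $\inf_{x>0}Q(x)/x>1$.

Call a subtree $B$ of a rooted tree $T$ *thin* if it contains the root and each of its vertices has at most $J$ children in $B$. Let
$$\Lambda(T)=\sum_{B\text{ thin}}\mu^{|B|}.$$
For the complete $d$-ary tree $H_i$ of height $i$, we have $d\Lambda(H_{i+1})=Q(d\Lambda(H_i))$. Hence $\Lambda(H_i)\to\infty$. Fix $T_0=H_i$ with $\mu\Lambda(T_0)\ge2$.

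Let $T_{\ell+1}$ consist of a new root joined to the roots of two copies of $T_\ell$. Then $\Lambda(T_{\ell+1})\ge\mu\Lambda(T_\ell)^2$, so
$$\Lambda(T_\ell)\ge\mu\Lambda(T_\ell)\ge2^{2^\ell}.\tag{6}$$

Our network is the hard-core model with parameter $\lambda$ on $T_L$, and its root $p$ is private. Its density is at most $(d+2)\lambda=\kappa$, and $n=\Theta(2^L)$. Let $\ell$ be the smallest integer with
$$2^{2^\ell}\ge3\,(2/\lambda)^L.\tag{7}$$
Then $2^\ell=\Theta(L)$, and $\ell\le L-2$ for large $L$. The *blocks* are the $2^{L-\ell}=\Theta(n/\log n)$ copies of $T_\ell$ used in the construction. Each has $O(\log n)$ vertices.

*Step 3: The influence on a block.* Fix a block $T$, with root $v$ whose parent is $v'$. For $U\subseteq T$, let $\mathbf y^U$ equal $0$ on $T\setminus U$ and $\perp$ elsewhere. Through $\mathbf y^U$, we regard $\iota$ and $r_s$ as functions of $U$.

Let $a_s$ be the probability of $X_{v'}=0$ given $X_p=s$, in the hard-core model with $T$ deleted. Let $Z(U)$ be the total weight of the independent subsets of $U\setminus\{v\}$. Splitting according to the value of $X_v$ gives
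$$P_s(\mathbf y^U)=c_s\,Z(U)\big(1+a_sR_T(U)\big)$$
for some constants $c_s>0$. Therefore
$$\iota(U)=\log\frac{c_1}{c_0}+\int_{a_0}^{a_1}\frac{R_T(U)}{1+\tau R_T(U)}\,d\tau.\tag{8}$$

In the model with $T$ deleted, the records on the path from $p$ to $v'$ form a Markov chain. A $1$ is always followed by a $0$. Each vertex of the path has at most two children, so by (4) a $0$ is followed by a $1$ with probability at least $\lambda/(1+\lambda)^3\ge\lambda/2$. The difference $|a_1-a_0|$ is the product of these transition probabilities. Thus $|a_1-a_0|\ge(\lambda/2)^L$.

If $B$ is a thin subtree of $T$ and $U\subseteq B$, then $R_T(U)=R_B(U)$. By (5) and (8), $|\widehat\iota(B)|\ge(\lambda/2)^L\mu^{|B|}$. Summing over thin subtrees and using (6) and (7), we obtain
$$\sum_{\emptyset\neq B\subseteq T}|\widehat\iota(B)|\ge3.\tag{9}$$

*Step 4: Every block is touched.* Choose $C$ so that $3^{|T|}\le n^C$, and consider an $\epsilon$-private request mechanism with $\epsilon\le n^{-C}$. Suppose that under both secrets it touches $T$ with probability at most $1/4$.

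For $F\subseteq T\times\{0,1\}$, we have $\chi_F(\mathbf y^U)=\mathbb 1(B_F\subseteq U)$, where $B_F=\{t:(t,0)\in F\}$. The transform of this function is the indicator of $B=B_F$. Lemma 4 therefore gives
$$\sum_{B\ne\emptyset}\big|\widehat{\log r_s}(B)\big|\le\|\log r_s\|_T\le\tfrac12.$$
By Lemma 1, $|\iota+\log r_1-\log r_0|\le\epsilon$. The transform of a function bounded by $\epsilon$ has $\ell_1$-norm at most $\sum_B2^{|B|}\epsilon=3^{|T|}\epsilon\le1$. The left side of (9) is thus at most $\frac12+\frac12+1$, a contradiction.

Hence every block is touched with probability more than $1/4$ under some secret. Each secret has probability at least $\lambda/2$. A record in a block is not adjacent to $p$ and has at most $d+1$ neighbors. Given either secret, it therefore takes each value with probability at least $\lambda(1+\lambda)^{-d-2}$, independently of $F$. Each block thus contributes at least $\lambda^2(1+\lambda)^{-d-2}/8$ to the cost, and the total is $\Omega(n/\log n)$.

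*Step 5: The centralized mechanism.* Any coupling $(\mathbf X^0,\mathbf X^1)$ of the two conditional laws of $\mathbf X$ defines a centralized mechanism. Given $S=s$, it sets $\mathbf X^s=\mathbf X$, draws the other vector from the coupling, and releases the coordinates where the two agree. The pair has the same law under both secrets, so the mechanism is perfectly private. Its cost is $\sum_uD_u$, where $D_u=\Pr(X_u^0\ne X_u^1)$.

We obtain a coupling by Dobrushin's argument [16]. Run the Gibbs samplers of both conditional laws together. At each step, update the same uniformly chosen $u\ne p$ in both, using an optimal coupling. Both samplers are irreducible, so a stationary law of the joint chain couples the two conditional laws. Changing $x_v$ changes the update probability at $u$ by at most $\theta_{uv}\lambda_u$. Hence $D_p=1$ and $D_u\le\sum_{v\ne u}\theta_{uv}\lambda_uD_v$ for $u\ne p$. Summing over $u$ gives
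$$\sum_uD_u\le\frac1{1-\kappa}\le2.\qquad∎$$

The bound $1/(1-\kappa)$ in Step 5 holds for one private record in any repulsive network of density $\kappa<1$. The centralized cost therefore stays bounded across $\kappa=1/e$.

### C. Proof of Theorem 2

In both parts, $\mathbf y\vee s$ denotes $\mathbf y$ with the values $s$ inserted on $\mathcal P$. For $\mathbf y$ supported outside $\mathcal P$, we have $P_s(\mathbf y)=\Pr(\mathbf X\succeq\mathbf y\vee s)/\Pr(S=s)$.

*Markov chains.* Let $M$ be the transition matrix and $\pi$ its stationary law. Choose $m\ge1$ such that $M^j$ is positive for all $j\ge m$. For these $j$, put
$$\phi_j(x,x')=\log\frac{M^j(x,x')}{\pi(x')}.$$
The numbers $\|\phi_j\|_\infty$ decay geometrically.

The base request redacts all records at distance less than $m$ from $\mathcal P$, so its cost is at most $2mk$. Let $\mathbf y$ pass this request and put $\mathbf z=\mathbf y\vee s$. Then
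$$\Pr(\mathbf X\succeq\mathbf z)=\prod_{t:\,z_t\ne\perp}\pi(z_t)\prod_{t<t'}\frac{M^{t'-t}(z_t,z_{t'})}{\pi(z_{t'})},$$
where the second product is over consecutive positions at which $\mathbf z$ is not $\perp$.

The pairs with no private endpoint contribute a factor that depends only on $\mathbf y$. A pair at distance less than $m$ with one private endpoint has two private endpoints, and is consecutive regardless of $\mathbf y$. Its factor depends only on $s$.

Every remaining pair consists of some $p\in\mathcal P$ and $t=p\pm j$ with $j\ge m$, with no private index in between. Suppose $t=p+j$, and let $W=\{p+1,\dots,t-1\}\times\mathcal X$. If $t\notin\mathcal P$, the pair contributes
$$\sum_{x\in\mathcal X}\phi_j(s_p,x)\big(\chi_W(\mathbf y)-\chi_{W\cup\{(t,x)\}}(\mathbf y)\big)$$
to the logarithm. If $t\in\mathcal P$, it contributes $\phi_j(s_p,s_t)\chi_W(\mathbf y)$. Both expressions vanish when the pair is not consecutive. The case $t=p-j\notin\mathcal P$ is the same, with $\phi_j(x,s_p)$ in place of $\phi_j(s_p,x)$.

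This establishes (1). Each pair uses at most $2q$ patterns, each of cost at most $j$ and oscillation at most $2\|\phi_j\|_\infty$. Lemma 2 proves (i) with
$$C=2m+8q\sum_{j\ge m}j\,\|\phi_j\|_\infty.$$

*Markov random fields.* The base request redacts $\mathcal P$. Let $\mathcal G$ consist of the nonempty connected sets $\gamma$ of edges on $[n]$, and let $V_\gamma$ be the vertex set of $\gamma$. Put $\zeta(\gamma,\gamma')=-\mathbb 1(V_\gamma\cap V_{\gamma'}\ne\emptyset)$. Expanding $\prod(1+f_{uv})$ and grouping edges into connected components gives $P_s(\mathbf y)=c_s\,g(\mathbf y)\,\Xi(\mathbf z)$, where
$$z_\gamma=\sum_{\boldsymbol\xi\in\mathcal X^{V_\gamma}}\ \prod_{\{u,v\}\in\gamma}f_{uv}(\xi_u,\xi_v)\prod_{p\in V_\gamma\cap\mathcal P}\mathbb 1(\xi_p=s_p)\prod_{v\in V_\gamma\setminus\mathcal P}\big[\mathbb 1(y_v=\xi_v)+\pi_v(\xi_v)\mathbb 1(y_v=\perp)\big].$$
Each bracket equals
$$\chi_{\{v\}\times(\mathcal X\setminus\{\xi_v\})}-\big(1-\pi_v(\xi_v)\big)\chi_{\{v\}\times\mathcal X}.$$
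Hence $z_\gamma$ is a sum of terms $w(s)\chi_F(\mathbf y)$ with $F\subseteq V_\gamma\times\mathcal X$. The sum of $\max_s|w(s)|$ over these terms is at most
$$\omega_\gamma=(2q)^{|V_\gamma|}\prod_{\{u,v\}\in\gamma}\|f_{uv}\|_\infty.$$
The terms do not depend on $s$ if $V_\gamma\cap\mathcal P=\emptyset$.

We claim that, for every $v$,
$$\sum_{\gamma:\,v\in V_\gamma}\omega_\gamma e^{2|V_\gamma|}\le1.\tag{10}$$
Put $\beta_{uv}=4e^4q^2\|f_{uv}\|_\infty$, so that $\sum_u\beta_{uv}\le1/3$. Since $|V_\gamma|\le2|\gamma|$, the summand in (10) is at most the product of $\beta$ over the edges of $\gamma$. Let $W_j(v)$ be $1$ plus the sum of these products over all $\gamma$ that contain $v$ and have at most $j$ edges.

Delete the edges at $v$ from such a $\gamma$, and assign each remaining component to the first deleted edge that meets it. This decomposition determines $\gamma$, so
$$W_j(v)\le\prod_{u\ne v}\big(1+\beta_{uv}W_{j-1}(u)\big).$$
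As $W_0=1$ and $e^{2/3}<2$, induction gives $W_j\le2$ for all $j$. This proves (10).

By (10), Lemma 3 applies with $a(\gamma)=|V_\gamma|$ and $\bar z_\gamma=\omega_\gamma e^{|V_\gamma|}$. Multiplying out each $\varphi(\Gamma)\prod_iz_{\gamma_i}$ gives (1). The weights from sequences that avoid $\mathcal P$ have zero oscillation. For any other $\Gamma$, let $N=\sum_i|V_{\gamma_i}|$. Its patterns have cost at most $N$, so its contribution to the bound in Lemma 2 is at most
$$2N|\varphi(\Gamma)|\prod_i\omega_{\gamma_i}=2Ne^{-N}|\varphi(\Gamma)|\prod_i\bar z_{\gamma_i}\le|\varphi(\Gamma)|\prod_i\bar z_{\gamma_i}.$$
By symmetry, (2) and (10), the sum over all $\Gamma$ that contain a given $p$ is at most
$$\sum_{\gamma:\,p\in V_\gamma}\bar z_\gamma e^{|V_\gamma|}\le1.$$
The patterns therefore cost at most $k$, and the total cost is at most $2k$. ∎

### D. Proof of Theorem 4

The claim is trivial if the secret is constant, so assume it is not. Given $S=s$, draw an independent sample $\mathbf X'$ from the law of $\mathbf X$ given $S=1-s$, and request $F=\{(t,x):x\ne X'_t\}$. Then $r_s=P_{1-s}$, so $P_sr_s=P_0P_1$. By Lemma 1, the mechanism is perfectly private.

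Fix $t$, and let $a\le b$ be the two values of $\Pr(X_t=1\mid S=s)$. Put $b'=1-b$, so that $a+b'\le1$. As observed in [3], a perfectly private mechanism releases the value $x$ with probability at most $\min_s\Pr(X_t=x\mid S=s)$. It therefore releases $X_t$ with probability at most $a+b'$. Our mechanism releases $X_t$ with probability
$$ab+(1-a)(1-b)=a+b'-2ab'\ge a+b'-\frac{(a+b')^2}{2}\ge\frac{a+b'}2.$$
Summing over $t$ proves the first claim.

For tightness, let $n\ge3$ and let $S=X_1$ be a fair bit. Given $S=0$, let $X_2,\dots,X_n$ all equal one fair bit. Given $S=1$, do the same and then flip one of these records, chosen uniformly. By the coupling mechanism of Appendix B, Step 5, a centralized mechanism can release $n-2$ records.

Now take any perfectly private request mechanism. For distinct $t,t'\ge2$, let $\mathbf y$ have $y_t=0$, $y_{t'}=1$, and $\perp$ elsewhere. Then $P_0(\mathbf y)=0<P_1(\mathbf y)$, so $r_1(\mathbf y)=0$ by Lemma 1. Given $S=1$, the request therefore leaves at most one of the records $X_2,\dots,X_n$ untouched.

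Given $S=1$, each of these records is a fair bit independent of $F$. A touched record is thus released with probability at most $1/2$, and $X_1$ is never released. On average, at most $1+(n-2)/2=n/2$ records are released. By perfect privacy, the same holds given $S=0$. The ratio $n/(2(n-2))$ tends to $1/2$. ∎
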